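# High-Probability Convergence Guarantees for Partial Models, with the Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

## 1 Bayesian Sequence Prediction

Symbols $z_1,z_2,\dots$ from a countable alphabet $\mathcal Z$ are drawn from an unknown law $\tau^*$. Write $p_t$ for the true distribution of $z_t$ given $z_{<t}$, and $q_t$ for our prediction of it. If $\tau^*$ lies in a countable class and has prior weight $e^{-L}$, the Bayes mixture has expected total Kullback–Leibler error at most $L$ [1].

Burgess and Cohen [2] carry this over to partial theories, which may decline to predict. Suppose a partial theory of prior weight $e^{-L}$ is right whenever it predicts. Their Theorem 1 says that, for each symbol $z$, the errors $(p_t(z)-q_t(z))^2$ on those steps have expected sum at most $L$.

We only observe one sequence, so we would also like to know how large the error can be on an unlucky one. Let $S$ be the sum of squared total variation errors on the same steps, which is at least the sum for any one symbol. Fix a failure probability $\delta=e^{-\lambda}$. The best earlier bounds we know of are the following.

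- For full theories, Hutter and Muchnik [3] bound the total squared Hellinger error of the Bayes mixture with probability $1-\delta$. Their bound gives $S\le L+2\lambda$. Lattimore, Hutter and Sunehag [4] describe it as essentially unimprovable, and prove a tail bound for the Kullback–Leibler error.
- For $N$ set-valued theories, Appel and Kosoy [5] construct a predictor whose Hellinger bound gives $S\le 2\ln (2N)+2\lambda$. Their setting also includes actions, which we do not treat.

We show that for every countable class of partial theories there is a predictor, tuned to $\delta$, such that with probability at least $1-\delta$,

$$\sqrt{2S}\le\sqrt L+\sqrt\lambda .$$

If $\lambda\ge1$ and all prior weights are at most $1/2$, no predictor can lower the right-hand side by $2$ on every class. A second predictor does not need $\delta$. It keeps the expectation bound of [2] and meets nearly the same tail bound for all $\lambda\ge 1$, at an iterated-logarithm cost which we show is necessary.

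The predictor has to change for this to be possible. As $\delta\to0$, the error of the predictor in [2] can be nearly four times as large as our bound.

## 2 Partial Theories

Given a history, a partial theory either outputs a distribution on $\mathcal Z$, in which case it is *active*, or outputs $\emptyset$. Let $\mathcal M$ be a countable class of at least two partial theories, with positive prior weights $w(\pi)$ summing to $1$. Put $L_\pi=\ln(1/w(\pi))$. A predictor is any function from histories to distributions on $\mathcal Z$.

The scheme of [2] predicts with the weighted average of the active theories, and redistributes their combined weight by Bayes' rule. This is the specialists algorithm for log loss [6, 7]. We modify it so that a theory can back its forecast cautiously.

A *bettor* $i$ consists of a partial theory, an *order* $\alpha_i\in(0,1]$, and a weight $c_i$. We use countably many bettors, with positive initial weights summing to at most $1$. If its theory outputs $p_i$ and our prediction is $q$, the bettor backs the distribution

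$$r_i(z)=\frac{p_i(z)^{\alpha_i}q(z)^{1-\alpha_i}}{Z_i},\qquad Z_i=\sum_z p_i(z)^{\alpha_i}q(z)^{1-\alpha_i}.$$

For order $1$ this means $r_i=p_i$. Let $I$ be the set of active bettors with positive weight, and let $C$ be their total weight. We predict with a solution of

$$q=\sum_{i\in I}\frac{c_i}{C}\,r_i . \tag{A}$$

After seeing $z_t$, we update

$$c_i\leftarrow c_i\,\frac{r_i(z_t)}{q(z_t)}\qquad (i\in I). \tag{B}$$

If $I$ is empty we predict arbitrarily. If $I$ is empty or $q(z_t)=0$, we leave the weights alone. By (A), the update preserves the total weight, so **no weight ever exceeds $1$**. Taking one bettor of order $1$ per theory recovers the scheme of [2].

With a common order, (A) is the equation of the Augustin mean from channel coding [8]. Choosing a prediction against which a pool of bettors cannot gain is the method of defensive forecasting [9]. It is used for incomplete models in [10] and [5], and the Hellinger-based estimator of [5] is the closest earlier algorithm to ours.

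Since $r_i$ depends on $q$, we have to check that (A) can be solved. We prove existence only, and make no claim about computational cost.

**Proposition 1:** *Equation (A) has a solution $q$ which is a probability distribution and satisfies $q\ge (c_i/C)^{1/\alpha_i}p_i$ for every $i\in I$.*

Rescale so that $C=1$, and let

$$K=\Big\{q\in[0,1]^{\mathcal Z}:\ \sum_z q(z)\le1,\quad q\ge c_i^{1/\alpha_i}p_i\ \text{ for all } i\in I\Big\}.$$

This set is convex, is compact in the product topology, and contains $\sum_i c_ip_i$. On $K$ we have $c_i^{(1-\alpha_i)/\alpha_i}\le Z_i\le1$, the upper bound being Hölder's inequality.

Hölder's inequality also bounds the part of the sum $Z_i$ outside a finite set $F$ by $p_i(\mathcal Z\setminus F)^{\alpha_i}$, uniformly in $q$. So $Z_i$ and each $r_i(z)$ are continuous on $K$. Since $r_i(z)\le 1$, the map $\Psi(q)=\sum_ic_ir_i$ is continuous too. Its values are probability distributions, and

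$$\Psi(q)\underset{(1)}{\ge}c_i\,p_i^{\alpha_i}q^{1-\alpha_i}\underset{(2)}{\ge}c_i\,p_i^{\alpha_i}\big(c_i^{1/\alpha_i}p_i\big)^{1-\alpha_i}=c_i^{1/\alpha_i}p_i .$$

(1) keeps one term and uses $Z_i\le 1$, and (2) uses $q\in K$. So $\Psi$ maps $K$ into itself, and the Schauder–Tychonoff theorem gives a fixed point. ∎

We fix one such solution at each history.

## 3 Research Question

Call $\pi^*\in\mathcal M$ *correct* if it outputs $p_t$ whenever it is active. Nothing is assumed about $\tau^*$ at other histories. Let $a_t$ be $1$ if $\pi^*$ is active given $z_{<t}$, and $0$ otherwise. Put $L=L_{\pi^*}$ and

$$S=\sum_{t=1}^\infty a_t\,\mathrm{TV}(p_t,q_t)^2,\qquad \mathrm{TV}(p,q)=\sup_{A\subseteq\mathcal Z}|p(A)-q(A)|.$$

How small can a predictor make the quantiles of $S$, knowing neither $\tau^*$ nor which theories are correct?

**Theorem 1:** *Fix $\mathcal M$ and $w$.*

*(a) For each $\lambda>0$ there is a predictor such that, for every $\tau^*$ and every correct $\pi^*$,*

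$$\mathbb P_{\tau^*}\Big(\sqrt{2S}>\sqrt L+\sqrt\lambda\Big)\le e^{-\lambda}.$$

*(b) Fix $\varepsilon\in(0,\frac12]$ and $\theta\in(0,1]$, and let $b=\ln\frac{2}{\theta\varepsilon}$. There is a single predictor such that, for every $\tau^*$ and every correct $\pi^*$,*

$$\mathbb E_{\tau^*}[S]\le \frac L2+\varepsilon,$$

*and for every $\lambda\ge1$,*

$$\mathbb P_{\tau^*}\Big(\sqrt{2S}>\sqrt{L+b+(1+\theta)\ln(1+\ln\lambda)}+\sqrt\lambda+1\Big)\le e^{-\lambda}.$$

If $\varepsilon\le\frac12\min_\pi L_\pi$, the predictor in (b) satisfies the inequality in Theorem 1 of [2] for every correct theory. The factor $\frac12$ in the mean is just the usual constant in Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$. The new content is the tail bound.

We need two lemmas. The first is Pinsker's inequality for Rényi divergences [11], whose short proof we include.

**Lemma 1:** *If $0<\alpha<1$ and $Z=\sum_zp(z)^\alpha q(z)^{1-\alpha}>0$, then $-\ln Z\ge2\alpha(1-\alpha)\,\mathrm{TV}(p,q)^2$.*

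With $r=p^\alpha q^{1-\alpha}/Z$,

$$\begin{aligned}-\ln Z&\underset{(1)}{=}\alpha\,\mathrm{KL}(r\|p)+(1-\alpha)\,\mathrm{KL}(r\|q)\\&\underset{(2)}{\ge}2\alpha\,\mathrm{TV}(r,p)^2+2(1-\alpha)\,\mathrm{TV}(r,q)^2\\&\underset{(3)}{\ge}2\alpha(1-\alpha)\,\mathrm{TV}(p,q)^2 .\end{aligned}$$

(1) averages the identity $\alpha\ln(r/p)+(1-\alpha)\ln(r/q)=-\ln Z$ under $r$. (2) is Pinsker's inequality. (3) uses $\alpha x^2+(1-\alpha)y^2\ge\alpha(1-\alpha)(x+y)^2$ and the triangle inequality. ∎

**Lemma 2:** *Suppose one of the bettors follows a correct theory $\pi^*$, with order $\alpha$ and initial weight $e^{-\ell}$. If $\alpha=1$, then $\mathbb E_{\tau^*}[S]\le\ell/2$. If $\alpha<1$, then for every $\lambda>0$, with probability at least $1-e^{-\lambda}$,*

$$2S\le\frac{\ell}{\alpha}+\frac{\lambda}{1-\alpha}.$$

Almost surely every observed symbol has $p_t(z_t)>0$. By Proposition 1 and induction, the bettor's weight then stays positive, and $q_t(z_t)>0$ whenever $a_t=1$. Let $Z_t$ be the bettor's normalising constant at step $t$. Summing over active steps only, define

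$$X_T=\sum_{t\le T:\,a_t=1}\ln\frac{p_t(z_t)}{q_t(z_t)},\qquad H_T=-\sum_{t\le T:\,a_t=1}\ln Z_t .$$

By (B), the bettor's weight after step $T$ is $\exp(-\ell+\alpha X_T+H_T)$. This is at most $1$, so

$$H_T+\alpha X_T\le\ell. \tag{C}$$

First let $\alpha=1$, so that $H_T=0$. The negative part of each increment of $X_T$ has conditional mean at most $1$, because $\mathbb E_{p_t}[q_t/p_t]\le1$. Together with (C), this makes the increments integrable. Their conditional means are $a_t\mathrm{KL}(p_t\|q_t)$, so Pinsker's inequality and monotone convergence give $2\,\mathbb E_{\tau^*}[S]\le\ell$.

Now let $\alpha<1$. On active steps $\mathbb E_{p_t}[(q_t/p_t)^{1-\alpha}]=Z_t$. Hence $\exp(H_T-(1-\alpha)X_T)$ is a nonnegative martingale starting at $1$. By Ville's inequality, with probability at least $1-e^{-\lambda}$,

$$H_T-(1-\alpha)X_T\le\lambda\quad\text{for all }T. \tag{D}$$

On this event, for every $T$,

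$$\begin{aligned}2\alpha(1-\alpha)\sum_{t\le T}a_t\mathrm{TV}(p_t,q_t)^2&\underset{(1)}{\le}H_T\\&\underset{(2)}{=}(1-\alpha)\big(H_T+\alpha X_T\big)+\alpha\big(H_T-(1-\alpha)X_T\big)\\&\underset{(3)}{\le}(1-\alpha)\ell+\alpha\lambda .\end{aligned}$$

(1) is Lemma 1, (2) is algebra, and (3) applies (C) and (D). Dividing by $\alpha(1-\alpha)$ and letting $T\to\infty$ finishes the proof. ∎

The cancellation in step (2) is due to Vovk [12], who applies it to two bettors testing two given forecasters. What we add is that one of those bettors is built into the predictor, so that (C) holds on every sequence. For example, give each theory one bettor of order $\frac12$. Then step (3) bounds the sum of $\sum_z(\sqrt{p_t(z)}-\sqrt{q_t(z)})^2\le-2\ln Z_t$ over active steps by $L+\lambda$, against $L+2\lambda$ in [3].

**Proof of Theorem 1(a):** Give each $\pi$ one bettor, with weight $w(\pi)$ and order

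$$\alpha_\pi=\frac{\sqrt{L_\pi}}{\sqrt{L_\pi}+\sqrt\lambda}.$$

The bound in Lemma 2 becomes $(\sqrt L+\sqrt\lambda)^2$. ∎

**Proof of Theorem 1(b):** We spread a little weight over a grid of orders, as in the iterated-logarithm bounds of Darling and Robbins [13]. For each $\pi$ and each $j\ge1$, define

$$\ell_j=L_\pi+b+(1+\theta)\ln j,\qquad s_1=1,\qquad s_{j+1}=s_j\big(1+\ell_j^{-1/4}\big).$$

The $\ell_j$ are increasing and exceed $1$, and $s_j\to\infty$. Give $\pi$ the following bettors:

- one of order $1$ and weight $(1-\varepsilon)w(\pi)$;
- for each $j\ge1$, one of order $\alpha_j=\sqrt{\ell_j}/(\sqrt{\ell_j}+s_j)$ and weight $e^{-\ell_j}$.

Since $\sum_jj^{-1-\theta}<2/\theta$, these weights sum to less than $w(\pi)$.

Now take $\pi=\pi^*$. The bettor of order $1$ gives $\mathbb E_{\tau^*}[S]\le\frac12(L-\ln(1-\varepsilon))\le\frac L2+\varepsilon$.

Given $\lambda\ge1$, choose $j$ with $s_j\le\sqrt\lambda<s_{j+1}$, and write $\ell=\ell_j$ and $s=s_j$. With probability at least $1-e^{-\lambda}$,

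$$\begin{aligned}2S&\underset{(1)}{\le}\ell+s\sqrt\ell+\lambda+\frac{\lambda\sqrt\ell}{s}\\&\underset{(2)}{=}(\sqrt\ell+\sqrt\lambda)^2+\frac{\sqrt\ell}{s}(\sqrt\lambda-s)^2\\&\underset{(3)}{\le}(\sqrt\ell+\sqrt\lambda)^2+s\\&\underset{(4)}{\le}\big(\sqrt\ell+\sqrt\lambda+\tfrac12\big)^2 .\end{aligned}$$

(1) is Lemma 2 for bettor $j$, and (2) is algebra. (3) uses $0\le\sqrt\lambda-s\le s\ell^{-1/4}$, and (4) uses $s\le\sqrt\lambda$.

It remains to bound $\ell$. Since $2\ln(1+x)\ge x$ on $[0,1]$, we have $\ln\lambda\ge2\ln s_j\ge(j-1)\ell^{-1/4}$. So $j\le\ell^{1/4}(1+\ln\lambda)$. Writing $B=L+b+(1+\theta)\ln(1+\ln\lambda)$, we get

$$\ell\le B+\tfrac{1+\theta}{4}\ln\ell\le B+\ln\sqrt\ell\le B+\sqrt\ell-1 .$$

Therefore $\sqrt\ell\le\sqrt B+\frac12$, and $\sqrt{2S}\le\sqrt B+\sqrt\lambda+1$. ∎

Burgess and Cohen also bound the error on all steps when finitely many correct theories cover every history. The corresponding tail bound pays for $\lambda$ only once, however many theories are needed.

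**Theorem 2:** *There are predictors with the following property. Whenever $\pi_1^*,\dots,\pi_K^*$ are correct and at least one is active at every history, the respective conclusions of Theorem 1(a) and (b) hold with $S=\sum_t\mathrm{TV}(p_t,q_t)^2$ and $L=\sum_kL_{\pi_k^*}+K\ln2$.*

To each finite list $(\pi_1,\dots,\pi_K)$, associate the partial theory that follows the first active member of the list, and give it weight $2^{-K}\prod_kw(\pi_k)$. These weights sum to $1$. The theory associated with $(\pi_1^*,\dots,\pi_K^*)$ is correct and always active, so Theorem 1 for the class of lists gives the result. ∎

A theory might also specify only some features of the next symbol's distribution, as in [5, 10]. Kusum [14] recently bounded the expected squared error of a reflective-oracle predictor for computable interval-valued theories of binary sequences. Our tail bound extends to set-valued theories.

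**Theorem 3:** *Let $\mathcal Z$ be finite, and let each theory output a nonempty closed convex set of distributions at each history. Call $\pi^*$ correct if its set $\mathcal C_t$ always contains $p_t$, and put $S=\sum_t\min_{p\in\mathcal C_t}\mathrm{TV}(p,q_t)^2$. Then Theorem 1(b) holds unchanged.*

Use the same bettors, and give the unused prior weight to an extra bettor of order $1$ that always outputs the uniform distribution. Its weight $c$ stays positive.

For $q$ of full support, a bettor of order $\alpha<1$ now selects the member $\hat p$ of its set that maximises $\sum_z\hat p(z)^\alpha q(z)^{1-\alpha}$. A bettor of order $1$ selects the member that minimises $\mathrm{KL}(\hat p\|q)$. By strict concavity and strict convexity respectively, $\hat p$ is unique, and so it is continuous in $q$ by compactness. Each bettor forms $r_i$ from its $\hat p$. The right-hand side of (A) is then a continuous map from the set of distributions with $q(z)\ge c/|\mathcal Z|$ for all $z$ into itself, so it has a fixed point.

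For a correct theory, moving $\hat p_t$ towards $p_t$ cannot improve the objective. This forces $\hat p_t(z)>0$ wherever $p_t(z)>0$, since otherwise the objective would improve with infinite slope. Taking the one-sided derivative gives

$$\mathbb E_{p_t}\big[(q_t/\hat p_t)^{1-\alpha}\big]\le Z_t\quad(\alpha<1),\qquad \mathbb E_{p_t}\big[\ln(\hat p_t/q_t)\big]\ge\mathrm{KL}(\hat p_t\|q_t)\quad(\alpha=1).$$

So the proof of Lemma 2 applies with $\hat p_t$ in place of $p_t$ in $X_T$ and $Z_t$, the martingale becoming a supermartingale. It bounds $\sum_t\mathrm{TV}(\hat p_t,q_t)^2$, which is at least $S$. The rest of the proof of Theorem 1(b) is the same. ∎

**Tightness of Theorem 1:** One class of always-active theories on $\{0,1\}$ shows that both tail bounds are close to the best possible. On this alphabet, total variation equals the error on a single symbol, so the lower bounds apply to the quantity studied in [2].

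Identify a distribution with its probability of $1$, and let $\eta_t=1/(10\sqrt t)$. For $k\ge1$, let $\pi_k$ predict $\frac12+\eta_t$ when $t$ is an odd multiple of $2^{k-1}$, and $\frac12$ otherwise. Write $\mathbb P_k$ for its law, and $S_k$ for the predictor's total squared error relative to $\pi_k$.

**Theorem 4:**

*(a) Let $w$ be a prior on a subset of this class with all weights at most $\frac12$, and let $\lambda\ge1$. For every predictor, even one that depends on $w$ and $\lambda$, some $\pi_k$ of positive weight satisfies*

$$\mathbb P_k\Big(\sqrt{2S_k}>\sqrt{L_{\pi_k}}+\sqrt\lambda-2\Big)>e^{-\lambda}.$$

*(b) Let $0<\kappa<1$. For every predictor with $\mathbb P_2(S_2<\infty)>0$, there are arbitrarily large $\lambda$ such that*

$$\mathbb P_1\Big(\sqrt{2S_1}>\sqrt\lambda+\sqrt{\kappa\ln\ln\lambda}\Big)>e^{-\lambda}.$$

By (a), the bound $\frac12(\sqrt L+\sqrt\lambda)^2$ on $S$ is optimal up to a factor tending to $1$ as $L+\lambda\to\infty$ in this range. By (b), the coefficient $1+\theta$ in Theorem 1(b) cannot be replaced by a number below $1$.

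The proof of (a) adapts the sphere-packing argument for channel codes [15]. The proof of (b) is in the spirit of Farrell's lower bound for sequential tests [16].

Clipping $q_t$ to $[\frac12,\frac12+\eta_t]$ cannot increase any $S_k$, so we assume that $q_t$ lies in this interval. Let $Q$ be the law on sequences whose conditionals are the $q_t$. The squared differences between any two of the theories have infinite sum. Hence **on each sequence, at most one $S_k$ is finite**.

Fix $k$, and let $p_t$ be the predictions of $\pi_k$. For $\alpha\in[0,1]$, let $R_\alpha$ be the law whose conditionals have log-odds $\alpha\operatorname{logit}p_t+(1-\alpha)\operatorname{logit}q_t$. Thus $R_0=Q$ and $R_1=\mathbb P_k$. Define

$$A(x)=\{\sqrt{2S_k}\le x\},\qquad\varphi(u)=\sqrt{\ln(1/u)},\qquad\varphi(0)=\infty .$$

**Lemma 3:** *Let $x\ge0$, and let $E$ be either a measurable subset of $A(x)$ or the complement of $A(x)$. For all $\alpha,\alpha'\in[0,1]$,*

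$$\varphi(R_\alpha(E))\ge\varphi(R_{\alpha'}(E))-|\alpha-\alpha'|\,(x+0.1).$$

Call step $t$ *early* if $2\sum_{s\le t}(p_s-q_s)^2\le x^2$. This depends only on $z_{<t}$. Let $R$ and $R'$ follow $R_\alpha$ and $R_{\alpha'}$ on early steps, and follow $\mathbb P_k$ afterwards. On $A(x)$ every step is early. So this change does not affect the probability of a subset of $A(x)$, and therefore does not affect the probability of $E$.

With $d_t=\operatorname{logit}p_t-\operatorname{logit}q_t$, every sequence satisfies

$$\sum_{t\text{ early}}\frac{d_t^2}{8}\underset{(1)}{\le}\sum_{t\text{ early}}\frac{2(p_t-q_t)^2}{(1-4\eta_t^2)^2}\underset{(2)}{\le}x^2+18\sum_t\eta_t^4\underset{(3)}{\le}(x+0.1)^2 .$$

(1) bounds the derivative of logit by $4/(1-4\eta_t^2)$. (2) uses $(1-4\eta^2)^{-2}\le1+9\eta^2$ for $\eta\le0.1$, together with $|p_t-q_t|\le\eta_t$. (3) holds because $18\sum_t\eta_t^4<0.01$.

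Put $y=|\alpha-\alpha'|(x+0.1)$. Let $Y_t$ be the logarithm of the one-step likelihood ratio of $R$ to $R'$. Given the past, its two possible values differ by some $u_t$, and we have just shown that $\sum_tu_t^2/8\le y^2$.

Hoeffding's lemma gives, conditionally on the past and for every real $\gamma$,

$$\ln\mathbb E_R\,e^{\gamma Y_t}\le\gamma\,\mathbb E_RY_t+\gamma^2u_t^2/8 .$$

At $\gamma=-1$ the left side is $0$, so $\mathbb E_RY_t\le u_t^2/8$. (This step is familiar from differential privacy [17].) Iterating the conditional bound, the likelihood ratio $\Lambda_T$ of the first $T$ symbols satisfies $\mathbb E_R\Lambda_T^\gamma\le e^{\gamma(1+\gamma)y^2}$ for $\gamma>0$.

For an event $F$ determined by the first $T$ symbols, Hölder's inequality now gives

$$R(F)=\mathbb E_{R'}[\Lambda_T\mathbb 1_F]\le\big(\mathbb E_R\Lambda_T^\gamma\big)^{\frac1{1+\gamma}}R'(F)^{\frac\gamma{1+\gamma}}\le e^{\gamma y^2}R'(F)^{\frac\gamma{1+\gamma}}.$$

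The inequality between the two ends extends to all measurable $F$, by approximation in the measure $R+R'$.

Let $f=\varphi(R'(E))$. The lemma is immediate if $y=0$ or $f\le y$. If $f=\infty$, the last display gives $R(E)=0$. Otherwise take $1+\gamma=f/y$, which gives $R(E)\le e^{-(f-y)^2}$. ∎

**Proof of Theorem 4(a):** Suppose the inequality fails for every $k$ of positive weight. Then each $x_k=\sqrt{L_{\pi_k}}+\sqrt\lambda-2$ is nonnegative. The events $\{\sqrt{2S_k}\le x_k\}$ are disjoint, so for some $k$ this event has $Q$-probability at most $w(\pi_k)$. Fix that $k$, call the event $A$, and write $L=L_{\pi_k}$.

Let $h=\varphi(\frac12)=\sqrt{\ln2}$, and put $g_0=\sqrt L-h\ge0$ and $g_1=\sqrt\lambda-h>0$. Since $2h<1.9$, we have $x_k+0.1<g_0+g_1$. Take $\alpha=g_0/(g_0+g_1)$. Applying Lemma 3 with $\alpha'=0$ and then with $\alpha'=1$,

$$\varphi(R_\alpha(A))\ge\sqrt L-g_0=h,\qquad\varphi(R_\alpha(A^c))>\sqrt\lambda-g_1=h .$$

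So $R_\alpha(A)\le\frac12$ and $R_\alpha(A^c)<\frac12$, which is impossible. ∎

**Proof of Theorem 4(b):** For some $x$ we have $\mathbb P_2(\sqrt{2S_2}\le x)>0$. By Lemma 3 with $k=2$, this event also has positive $Q$-probability. On it $S_1$ is infinite, so $\beta=Q(S_1=\infty)>0$.

From now on take $k=1$, and suppose the inequality fails for all large $\lambda$. For large $j$, set

$$\lambda_j=j!,\qquad x_j=\sqrt{\lambda_j}+\sqrt{\kappa\ln\ln\lambda_j},\qquad y_j=x_j+0.1,\qquad A_j=A(x_j).$$

Choose $\alpha_j\in(0,1)$ so that $(1-\alpha_j)y_j=\sqrt{\lambda_j}-\varphi(\beta/3)$. Then $\alpha_jy_j=\sqrt{(\kappa+o(1))\ln j}$. Since $y_{j-1}/y_j=O(j^{-1/2})$, we also have $\alpha_jy_{j-1}\to0$.

We apply Lemma 3 three times.

1. By assumption $\mathbb P_1(A_j^c)\le e^{-\lambda_j}$. Comparing with $R_1$ gives $R_{\alpha_j}(A_j^c)\le\beta/3$.
2. We have $Q(A_{j-1})\le1-\beta$. Comparing with $R_0$ at level $x_{j-1}$ gives $R_{\alpha_j}(A_{j-1})\le1-\beta+o(1)$.
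3. So $E_j=A_j\setminus A_{j-1}$ has $R_{\alpha_j}(E_j)\ge\beta/2$ for large $j$. Comparing with $R_0$ at level $x_j$ gives $\varphi(Q(E_j))\le\varphi(\beta/2)+\alpha_jy_j$.

Thus $Q(E_j)\ge j^{-\kappa-o(1)}$. These probabilities have infinite sum, although the $E_j$ are disjoint. This is a contradiction. ∎

**Counterexample:** Finally, we show that the predictor of [2] does not satisfy Theorem 1. Fix $0<\eta<\frac12$. Take two always-active theories with any positive prior weights: the true one predicts $\frac12-\eta$ at every step, and its rival predicts $\frac12+\eta$.

Let $R$ be the i.i.d. law with parameter $\frac12+\gamma$, where $0<\gamma<\frac12$, and put $D_\gamma=\mathrm{KL}(\frac12+\gamma\,\|\,\frac12-\eta)$. By the strong law of large numbers, two things hold $R$-almost surely. The rival's posterior weight tends to $1$, so the squared error per step tends to $4\eta^2$. Also, the log-likelihood ratio of $R$ to $\tau^*$ on the first $T$ symbols is $(D_\gamma+o(1))T$.

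Changing measure, for every $\xi>0$ and all large $T$,

$$\mathbb P_{\tau^*}\big(S>(4\eta^2-\xi)T\big)\ge\tfrac12e^{-(D_\gamma+\xi)T}.$$

Letting $\xi$ and $\gamma$ tend to $0$, and using $D_0=-\frac12\ln(1-4\eta^2)$,

$$\liminf_{x\to\infty}\frac1x\ln\mathbb P_{\tau^*}(S>x)\ge\frac{\ln(1-4\eta^2)}{8\eta^2}.$$

The right-hand side tends to $-\frac12$ as $\eta\to0$. Already for $\eta=0.05$, the $(1-e^{-\lambda})$-quantile of $S$ exceeds $1.98\lambda$ for all large $\lambda$. For the predictor of Theorem 1(b), on this or any other class, it is at most $(\frac12+o(1))\lambda$.

## References

[1] R. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Trans. Inf. Theory*, 1978.

[2] T. Burgess and M. K. Cohen. Convergence guarantees for Bayesian partial models.

[3] M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theor. Comput. Sci.*, 2007.

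[4] T. Lattimore, M. Hutter and P. Sunehag. Concentration and confidence for discrete Bayesian sequence predictors. arXiv:1307.0127.

[5] A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820.

[6] Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[7] A. Chernov and V. Vovk. Prediction with expert evaluators' advice. *ALT*, 2009.

[8] B. Nakiboğlu. The Augustin capacity and center. arXiv:1803.07937.

[9] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[10] V. Kosoy. Forecasting using incomplete models. arXiv:1705.04630.

[11] G. Gilardoni. On Pinsker's and Vajda's type inequalities for Csiszár's $f$-divergences. *IEEE Trans. Inf. Theory*, 2010.

[12] V. Vovk. Merging of opinions in game-theoretic probability. arXiv:0705.0372.

[13] D. Darling and H. Robbins. Iterated logarithm inequalities. *PNAS*, 1967.

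[14] D. Kusum. Solomonoff induction with reflective oracles. arXiv:2611.14454.

[15] C. Shannon, R. Gallager and E. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels, I. *Information and Control*, 1967.

[16] R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.

[17] M. Cesar and R. Rogers. Bounding, concentrating, and truncating: unifying privacy loss composition for data analytics. *ALT*, 2021.
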